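\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diver}{div}
\def\TT{\mathbb T}
\def\ZZ{\mathbb Z}
\def\CC{\mathbb C}
\def\bk{\mathbf k}
\def\one{\mathbf 1}
\def\ve{\varepsilon}
\newcommand{\nn}[1]{[\![#1]\!]}

\begin{document}

\title{Nash Mean Field Type Control of Two Crowds:\\ a Sharp Threshold for the Master Equations\\ near the Uniform State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two coalitions of infinitesimal agents compete and observe each other's distribution, their equilibrium is described by a system of master equations, derived formally by Bensoussan, Huang and Lauri\`ere. We solve this system for the crowd aversion model of Lachapelle and Wolfram, on the torus, without terminal cost, for densities close to the uniform one in the Wiener norm. The diffusion coefficient $\nu\ge0$ and the horizon are arbitrary. The mutual aversion $\lambda$ has a sharp threshold $\lambda_c=\mu_*(2+\nu^2)$, where $\mu_*=0.635\ldots$ is an explicit algebraic number. For $\lambda<\lambda_c$ there is an analytic solution on a neighborhood independent of the horizon. From nearly uniform initial densities, it yields a Nash equilibrium against all deviations of finite cost. For $\lambda>\lambda_c$ and $\nu>0$, no classical solution exists near the uniform state once the horizon is large. For general translation invariant analytic costs and $\nu>0$, we identify the maximal horizon of solvability near the uniform state with that of a family of Riccati equations.
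\end{abstract}

\section{Introduction}

\subsection{General introduction}

Mean field models describe a large group of similar agents through the distribution of their states. When there are two groups, and the agents cooperate inside each group while the groups compete, one obtains a game with two players whose states are probability distributions. Bensoussan, Huang and Lauri\`ere \cite{BHL} call it the \textit{Nash mean field type control} problem (NMFC). It is also known as a \textit{mean field type game} \cite{DTT}. Its nature depends on what the coalitions observe.

\smallskip
(1) If an agent's control depends only on her own state, the equilibrium is described by a forward-backward system in finite dimension. This is the setting of the crowd models of Lachapelle and Wolfram \cite{LW} and of Aurell and Djehiche \cite{AD}. General existence results are due to Fujii \cite{Fujii}.

(2) If the controls also depend on the two distributions, each coalition must anticipate the reaction of the other. It was found in \cite{BHL} that the forward-backward system is then no longer closed. It has to be replaced by four master equations, which are the derivatives of a system of two Bellman equations on the space of distributions. These equations are written out for the model of \cite{LW} in \cite[Section 5.2]{BHL}, but they are not solved.

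\smallskip
The master equation of a mean field game can be solved along its characteristics \cite{CDLL}. This method is not available in case (2), because the equation of each player contains the derivative of the opponent's value. Moreover, the system is of first order in the distributions, whatever the noise acting on the agents. Its analogue in finite dimension is in general not hyperbolic, and the Cauchy problem is ill posed (Bressan and Shen \cite{BS}). Feedback equilibria between coalitions have been studied for linear-quadratic models \cite{DT}, for zero-sum games \cite{CP}, and in discrete time \cite{SKM,LL}. For two populations of \emph{non-cooperative} agents, where the forward-backward system is closed, local turnpike properties and stability thresholds are obtained in \cite{GKM}. We know of no earlier solution of the system of \cite{BHL} for the crowd models.

The goal of this paper is to decide when such a solution exists near the uniform distribution. We work on the torus, with no terminal cost. In the model of \cite{LW}, an agent of crowd $i$ pays $\frac12|v|^2+m_i(x)+\lambda m_j(x)$, where $m_j$ is the density of the other crowd. We find the threshold
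\begin{equation}\label{eq:const}
\lambda_c=\mu_*(2+\nu^2),\qquad \mu_*=\theta+\frac{\theta^3}{4}=0.63516\ldots,\qquad \theta=\frac12\sqrt{3\sqrt{17}-11},
\end{equation}
in every dimension, where $\nu$ is the diffusion coefficient. Below $\lambda_c$, the system has an analytic solution on one neighborhood of the uniform state for all horizons, even when $\nu=0$. From nearly uniform initial densities, this solution gives an equilibrium against arbitrary deviations. Above $\lambda_c$, and for $\nu>0$, classical solutions cease to exist at a finite horizon.

In case (1), the same model reduces to a single control problem, which is strictly convex for $\lambda<2$ \cite{LW}. Since $\lambda_c<2$ when $\nu\le1$, there is a range of parameters in which the game without observation is convex and the master equations of the game with observation nevertheless break down.

We construct the solution as a power series. In optimal control this idea goes back to Al'brekht and Lukes \cite{Al,Lu}, and Taylor expansions for the control of Fokker-Planck equations are studied in \cite{BKP}. Analytic feedback equilibria in finite dimension appear in \cite{PC}. Wiener norms were brought to mean field games by Ambrose \cite{Am}, following Duchon and Robert \cite{DR}. The difficulty here is to control all degrees, uniformly in time, up to the threshold. We rely on three facts. The Riccati equations have an explicit invariant polyhedron. The equations of higher degree are dominated by an operator which is self-adjoint for a suitable scalar product. Finally, since the frequencies in each term add up to zero, this operator is a positive combination of operators of degree two.

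\subsection{Mathematical framework}

Let $\TT^d=(\mathbb R/2\pi\ZZ)^d$, with $dx$ normalized to have mass one, and let $\ZZ_*=\ZZ^d\setminus\{0\}$. We denote by $D$ the gradient in $x$, by $\langle\cdot,\cdot\rangle$ the $L^2$ product, and by $f_k$ the Fourier coefficients of $f$. The indices $i,l$ belong to $\{1,2\}$, and $j$ is always the opponent of $i$. Let $X$ and $Y$ be the spaces of real functions of mean zero with finite norms
\[
\|f\|=\sum_k|f_k|,\qquad \|f\|_Y=\sum_k(|k|+\nu|k|^2)|f_k|.
\]
We write a pair of densities as $m=(m_1,m_2)=\one+z$, and set $z_k=(z_{1,k},z_{2,k})\in\CC^2$. For $r\le\frac12$, let $B_r=\{\one+z:\|z_1\|+\|z_2\|<r\}$. The functional derivative $\partial_{m_l}P$ is the function of mean zero such that $\langle\partial_{m_l}P,h\rangle$ is the derivative of $P$ when $m_l$ moves in the direction $h\in X$.

Let $\Gamma_n=\{\bk\in\ZZ_*^n:k_1+\dots+k_n=0\}$. An \emph{invariant form} of degree $n\ge2$ is a sum
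\[
P(z)=\sum_{\bk\in\Gamma_n}\widehat P(\bk)[z_{k_1},\dots,z_{k_n}].
\]
Its \emph{symbol} $\widehat P(\bk)\in(\CC^2)^{\otimes n}$ is an $n$-linear form on $\CC^2$. We take it symmetric under simultaneous permutations of the frequencies and of the $n$ slots.

\medskip
The paper is organized as follows. Section \ref{sec:pb} states the problem and the results, and proves the necessary condition for solvability. Section \ref{sec:series} constructs the power series. Section \ref{sec:crowd} treats the crowd models. Section \ref{sec:nash} proves the Nash property, and Section \ref{sec:comp} compares the threshold with those of the other problems of \cite{BHL}.

\section{Nash Mean Field Type Control Problem}\label{sec:pb}

\subsection{Definition of the problem}

A \emph{play} starting from $(t_0,\rho)$ consists of two weakly continuous curves of probability measures, with densities $m_i\in L^2((t_0,T)\times\TT^d)$, and two controls $v_i\in L^2(m_i\,dx\,dt)$, such that
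\begin{equation}\label{eq:FP}
\partial_tm_i-\nu\Delta m_i+\diver(m_iv_i)=0,\qquad m_i(t_0)=\rho_i,
\end{equation}
in the sense of distributions. The cost of coalition $i$ is
\[
J_i=\int_{t_0}^T\Big(\frac12\int|v_i|^2m_i\,dx+F_i(m_t)\Big)dt .
\]

\begin{problem}[NMFC]\label{pb}
Find feedbacks $v_i(t,x,m)$, and a play in which both are used, such that for each $i$ no play in which coalition $j$ uses its feedback has a smaller cost $J_i$.
\end{problem}

We assume throughout that the real functionals $F_i$ satisfy, near $\one$,
\begin{itemize}
\item[(A)] $F_i=F_i(\one)+\sum_{n\ge2}F_i^n$, where $F_i^n$ is an invariant form of degree $n$ whose symbol has entries bounded by $K^n$.
\end{itemize}
This covers all local costs $\int\Phi_i(m_1(x),m_2(x))dx$ with $\Phi_i$ analytic at $(1,1)$. It also covers the crowd costs
\begin{equation}\label{eq:crowd}
F_i(m)=\int m_i\;\phi*(m_i+\lambda m_j)\,dx,\qquad\lambda>0,
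\end{equation}
where $\phi$ is even and has bounded Fourier coefficients. Smooth kernels give the symmetric version of the model of \cite{AD}. The choice $\phi_k\equiv1$ is the model of \cite{LW}, which we call the \emph{local model}.

\subsection{Bellman system}

Let $s=T-t$ be the remaining time, and put $U_{il}=\partial_{m_l}V_i$. The Bellman system of \cite[Section 3.5]{BHL} reads
\begin{equation}\label{eq:B}
\begin{split}
\partial_sV_i={}&\nu\sum_l\int\Delta U_{il}\,m_l\,dx-\frac12\int|DU_{ii}|^2m_i\,dx\\
&-\int DU_{ij}\cdot DU_{jj}\,m_j\,dx+F_i(m),\qquad V_i(0,m)=0 .
\end{split}
\end{equation}
The associated feedbacks are $\hat v_i(t,\cdot,m)=-DU_{ii}(T-t,m)$. Up to terms independent of $x$, the functions $U_{11},U_{12},U_{22},U_{21}$ are the unknowns $U_1,U_{-1},U_2,U_{-2}$ of the master equations of \cite{BHL}, which are the derivatives of \eqref{eq:B} in $m$.

A \emph{classical solution} on $[0,T]\times B_r$ is a $C^1$ solution such that the $U_{il}$ are bounded and continuous with values in $Y$, and the maps $U_{il}(s,\cdot):B_r\to Y$ are $C^1$ with uniformly bounded derivatives. It is \emph{analytic} if these maps are power series in $z$ whose $n$-linear coefficients have norm at most $C^{n+1}$, uniformly in $s$. Uniqueness will always mean uniqueness near $\one$.

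Write $F_i^2=\frac12\sum_kz_k^*Q_i(k)z_k$, with $Q_i(k)$ Hermitian and $Q_i(-k)=\overline{Q_i(k)}$. Insert $V_i=sF_i(\one)+\frac12\sum_kz_k^*S_i(s,k)z_k$ in \eqref{eq:B} and keep the terms of degree two. For each $k$ one obtains the Riccati equations of a linear-quadratic game \cite{SH},
\begin{equation}\label{eq:R}
\partial_sS_i=Q_i-|k|^2\big(2\nu S_i+S_iE_iS_i+S_iE_jS_j+S_jE_jS_i\big),\qquad S_i(0,k)=0,
\end{equation}
where $E_1,E_2$ are the coordinate projections of $\CC^2$. Let $T_k\in(0,\infty]$ be the lifespan of \eqref{eq:R}, and let $T^*=\inf_kT_k$.

\subsection{Main results}

\begin{theorem}[Finite horizon]\label{th:gen}
Let $\nu>0$ and assume (A).
\begin{enumerate}
\item[(i)] We have $T^*>0$. System \eqref{eq:B} has a classical solution on $[0,T]\times B_r$ for some $r>0$ if and only if $T<T^*$. In that case it has a unique analytic solution.
\item[(ii)] For the costs \eqref{eq:crowd} with all $\phi_k\ge0$, we have $T^*=\infty$ if and only if
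\[
\lambda\phi_k\le\mu_*(2\phi_k+\nu^2|k|^2)\quad\text{for all }k\in\ZZ_* .
\]
For the local model, this means $\lambda\le\lambda_c$.
\end{enumerate}
\end{theorem}

The radius in Theorem \ref{th:gen} may shrink as $T$ grows or $\nu$ decreases. The next result gives a radius which is controlled by $\lambda$ and its distance to the threshold.

\begin{theorem}[All horizons]\label{th:main}
Consider the local model with $\nu\ge0$.
\begin{enumerate}
\item[(i)] If $\lambda<\lambda_c$, then \eqref{eq:B} has a translation invariant analytic solution $V$ on $[0,\infty)\times B_r$. The radius $r>0$ depends only on an upper bound for $\lambda$ and a positive lower bound for $\lambda_c-\lambda$. The solution is unique among analytic solutions if $\nu>0$, and among translation invariant analytic solutions if $\nu=0$.
\item[(ii)] In the situation of (i), let $m\in B_r$. As $s\to\infty$, $V_i(s,m)-(1+\lambda)s$ converges, and $U_{il}(s,m)$ converges in $Y$. The limit solves the equations in \eqref{eq:B} with $\partial_sV_i$ replaced by $1+\lambda$. Moreover, $V_i(s,m)$ and the feedbacks depend continuously on $\nu$. In particular, if $\lambda<2\mu_*$, they converge as $\nu\to0$ to those of the game without noise.
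\item[(iii)] Let $\lambda>\lambda_c$. If $\nu>0$, then $T^*<\infty$, and for $T\ge T^*$ there is no classical solution on any $[0,T]\times B_r$. If $\nu=0$, there is no translation invariant classical solution for any $T>0$ and $r>0$.
\end{enumerate}
\end{theorem}

The feedbacks $\hat v_i$ are defined on $B_r$, and a deviating coalition may leave this ball. We extend them as follows. An \emph{$\ve$-envelope} is a positive, even, summable sequence $R=(R_k)_{k\in\ZZ^d}$ with $R*R\le\ve R$. Summing over $k$ gives $\sum_k R_k\le\ve$. Define the truncation $\Pi$ by $(\Pi f)_k=f_k\min(1,R_k/|f_k|)$. For $2\ve<r$, set
\begin{equation}\label{eq:ext}
\tilde v_2(t,x,m)=
\begin{cases}
\hat v_2\big(t,x,(1+\Pi z_1,m_2)\big)&\text{if }|z_{2,k}|\le R_k\text{ for all }k,\\
0&\text{otherwise,}
\end{cases}
\end{equation}
and define $\tilde v_1$ symmetrically. These feedbacks are bounded and are defined for all pairs of probability measures. They equal $\hat v_1,\hat v_2$ when $|z_{i,k}|\le R_k$ for all $i,k$.

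\begin{theorem}[Nash equilibrium]\label{th:nash}
Consider the local model with $\nu\ge0$ and $\lambda<\lambda_c$. There are $\ve,c>0$, independent of $T$, with the following property. Let $R$ be an $\ve$-envelope, let $t_0<T$, and suppose that $|\rho_{i,k}|\le\ve R_k$ for $i=1,2$ and $k\in\ZZ_*$. Then $(\tilde v_1,\tilde v_2)$ generates exactly one play from $(t_0,\rho)$, and solves Problem \ref{pb}. The costs are $V_i(T-t_0,\rho)$, and $\|m_i(t)-1\|\le3\ve^2e^{-c(t-t_0)}$. Every $\rho\in B_{\ve^2/4}$ satisfies the hypothesis for some $\ve$-envelope.
\end{theorem}

\subsection{Necessary conditions of solvability}

\begin{lemma}\label{lem:jets}
Let $V$ be a classical solution on $[0,T]\times B_r$. If $\nu=0$, assume that it is translation invariant. Then $T<T_k$ for all $k$, and
\[
V_i(s,\one+z)=sF_i(\one)+\tfrac12\textstyle\sum_kz_k^*S_i(s,k)z_k+o(\|z\|^2).
\]
\end{lemma}

\begin{proof}
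Let $u_{il}(s)=U_{il}(s,\one)$. Let $\Sigma_i(s):X^2\to Y^2$ be the derivative of $(U_{i1},U_{i2})$ at $\one$. It is symmetric, being a Hessian. We integrate \eqref{eq:B} in $s$ and expand at $\one$ along a pair $h$ of trigonometric polynomials. Dominated convergence justifies the expansions. Suppose first that $\nu>0$.

At first order, the nonlinear terms give expressions $\int Du\cdot Du'\,h_l$ and
\[
\int Du\cdot D(\Sigma_ih)_l=-\langle\Sigma_i(\Delta u\,e_l),h\rangle,
\]
where $u,u'$ are among the $u_{il}$ and $(e_1,e_2)$ is the canonical basis. Hence the vector $u=(u_{il})$ satisfies $\partial_su=\nu\Delta u+f$ and $u(0)=0$, with $\sum_k|k||f_k|\le C\|u\|_Y$. Therefore
\[
\|u(s)\|_Y\le C\int_0^s(s-s')^{-1/2}\|u(s')\|_Y\,ds',
\]
and $u=0$.

Since $u=0$, the right-hand side of \eqref{eq:B} has a second order expansion which involves only $\Sigma$. Let $\Sigma(k,k')$ collect the values of the two Hessians on the pairs $(e^{\mathrm ik\cdot x}e_l,e^{\mathrm ik'\cdot x}e_{l'})$. Then $\Sigma=0$ at $s=0$, and
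\[
\partial_s\Sigma(k,k')=-\nu(|k|^2+|k'|^2)\Sigma(k,k')-\sum_\xi|\xi|^2\,\mathcal Q\big(\Sigma(k,\xi),\Sigma(k',-\xi)\big)+F''(k,k'),
\]
where $\mathcal Q$ is a fixed bilinear map and $F''$ is the Hessian of the costs. We know that $\sum_\xi|\xi|^2|\Sigma(k,\xi)|\le C$ uniformly in $k$. Gronwall's lemma for $\sup_{k,k'}|\Sigma-\tilde\Sigma|$ then shows that any two classical solutions have the same Hessians. Translates of $V$ are classical solutions, so $\Sigma(k,k')=0$ unless $k+k'=0$. The remaining equations are \eqref{eq:R}, which is thus solvable on $[0,T]$.

If $\nu=0$, translation invariance gives directly that $u=0$ and that $\Sigma$ is supported on $k+k'=0$. The conclusion follows in the same way.
\end{proof}

\section{Solution of the Bellman System}\label{sec:series}

\subsection{The equations of higher degree}

For functionals $P,Q$, let
\[
B^0_l(P,Q)=\int D\partial_{m_l}P\cdot D\partial_{m_l}Q\,dx,\qquad
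B^1_l(P,Q)=\int D\partial_{m_l}P\cdot D\partial_{m_l}Q\;z_l\,dx .
\]
For pairs of functionals and $\iota=0,1$, let $\mathcal B^\iota(P,Q)_i=\frac12B_i^\iota(P_i,Q_i)+B^\iota_j(P_i,Q_j)$. We look for $V=sF(\one)+\sum_{n\ge2}V^n$, where $V^n$ is a pair of invariant forms of degree $n$. The term $V^2$ is given by \eqref{eq:R}. For $n\ge3$ we need $V^n(0)=0$ and
\begin{equation}\label{eq:hier}
\partial_sV^n=\mathcal LV^n+F^n-\sum_{\substack{n_1+n_2=n+2\\ n_1,n_2\ge3}}\mathcal B^0(V^{n_1},V^{n_2})-\sum_{\substack{n_1+n_2=n+1\\ n_1,n_2\ge2}}\mathcal B^1(V^{n_1},V^{n_2}),
\end{equation}
where
\begin{equation}\label{eq:L}
(\mathcal LP)_i=-\sum_k|k|^2\Big\{\sum_l\big(\nu z_k+S_lz_k\big)_l\frac{\partial P_i}{\partial z_{l,k}}+(S_iz_k)_j\frac{\partial P_j}{\partial z_{j,k}}\Big\}.
\end{equation}
The sums in \eqref{eq:hier} involve only degrees less than $n$. The operator $\mathcal L$ does not change frequencies. It acts on $\widehat P(\bk)\in\CC^2\otimes(\CC^2)^{\otimes n}$ as a sum of $n$ matrices of size $4$, the $p$-th of which acts on the index of the player and on slot $p$. Let $\mathcal U_\bk(s,s')$ be the propagator of this finite dimensional linear equation. As long as $S$ exists, \eqref{eq:hier} determines all the symbols recursively, and the resulting forms are real.

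\subsection{A bilinear estimate}

Let $g=\theta/2$ and $G=\left(\begin{smallmatrix}1&-g\\-g&1\end{smallmatrix}\right)$. This choice is explained by Lemma \ref{lem:M}. Let $|\cdot|_G$ be the Euclidean norm defined by $G^{\otimes n}$ on $(\CC^2)^{\otimes n}$, and by $I\otimes G^{\otimes n}$ on pairs. Set
\[
\nn{a}=\inf\{|\bar a|_G:\ \bar a\ge|a|\text{ entry by entry}\}.
\]
This norm is invariant under permutations of the slots, and $\nn{a\otimes a'}\le\nn a\nn{a'}$. Fixing the index in one slot multiplies it by at most an absolute constant. It is equivalent to the maximum of the entries, up to factors $C^n$. Each of these properties follows from the corresponding property of $|\cdot|_G$, applied to majorants.

Let $\mathcal I$ be $[0,T]$ or $[0,\infty)$. Let $c_0>0$, and let weights $w_k:\mathcal I\to[c_0,1]$ be given. Put $w_\bk=\prod_pw_{k_p}$ and $\Omega(\bk)=\sum_p(|k_p|+\nu|k_p|^2)$. For invariant forms depending on $s$, define
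\[
|P|_0=\sup_{s,\bk}w_\bk(s)\nn{\widehat P(s,\bk)},\qquad |P|_1=\sup_{s,\bk}\Omega(\bk)w_\bk(s)\nn{\widehat P(s,\bk)} .
\]

\begin{lemma}\label{lem:bil}
If $P,Q$ have degrees $n_1,n_2\ge2$, then
\[
|B^\iota_l(P,Q)|_0\le C(c_0)\min(n_1,n_2)^2\,|P|_1|Q|_1,\qquad\iota=0,1 .
\]
\end{lemma}

\begin{proof}
We may assume $n_1\ge n_2$. The degree of the result is $n=n_1+n_2-2+\iota\ge n_1$. Its symbol at $\bk\in\Gamma_n$ is an average over disjoint sets $I,I'\subset\{1,\dots,n\}$ of sizes $n_1-1$ and $n_2-1$. With $\xi=-\sum_Ik_p$ and $\xi'=-\sum_{I'}k_p$, the corresponding term is
\[
-n_1n_2\,(\xi\cdot\xi')\ \widehat P(\xi,\bk_I)[e_l,\cdot\,]\otimes\widehat Q(\xi',\bk_{I'})[e_l,\cdot\,],
\]
with the $l$-th coordinate form in the remaining slot if $\iota=1$. Terms with $\xi=0$ or $\xi'=0$ are absent. Let $\sigma=\sum_p|k_p|$ and $\sigma_I=\sum_I|k_p|$. The weighted norm of this term is at most
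\[
C\,n_1n_2\,|P|_1|Q|_1\,\frac{|\xi|}{|\xi|+\sigma_I}.
\]
The frequencies add up to zero, so $|\xi|\le\sigma-\sigma_I$. The fraction is therefore at most $1-\sigma_I/\sigma$. Its average over $I$ is at most $1-(n_1-1)/n\le n_2/n\le n_2/n_1$.
\end{proof}

\subsection{Convergence of the series}

\begin{proposition}\label{prop:series}
Assume (A). Suppose that \eqref{eq:R} is solvable on $\mathcal I$ for all $k$, and that for some weights as above,
\begin{align}
(|k|+\nu|k|^2)\,|S_i(s,k)|&\le1/c_0,\label{eq:D1}\\
w_\bk(s)\nn{\mathcal U_\bk(s,s')a}&\le e^{-c_0\Omega(\bk)(s-s')}\,w_\bk(s')\nn a,\label{eq:D2}
\end{align}
for all $s'\le s$ in $\mathcal I$, all $n\ge3$, $\bk\in\Gamma_n$ and all $a$. Then the entries of $\Omega(\bk)\widehat V^n(s,\bk)$ are bounded by $C^n$, and the series is an analytic solution on $\mathcal I\times B_r$. The constants $C$ and $r>0$ depend only on $c_0$ and $K$.
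\end{proposition}

\begin{proof}
Let $a_n=n^2|V^n|_1$. By \eqref{eq:D1}, $a_2\le C$. Duhamel's formula and \eqref{eq:D2} bound $|V^n|_1$ by $c_0^{-1}$ times the norm $|\cdot|_0$ of the source in \eqref{eq:hier}. By Lemma \ref{lem:bil} and the inequality $n\min(n_1,n_2)\le2n_1n_2$,
\[
a_n\le C_1^n+C_1\sum_{\substack{n_1+n_2=n+2\\ n_1,n_2\ge3}}a_{n_1}a_{n_2}+C_1\sum_{\substack{n_1+n_2=n+1\\ n_1,n_2\ge2}}a_{n_1}a_{n_2}.
\]
For $0<\eta\le1/(2C_1)$, the sums $Z_N=\sum_{n=3}^Na_n\eta^{n-2}$ satisfy $Z_2=0$ and
\[
Z_{N+1}\le2C_1^3\eta+C_1Z_N^2+C_1\eta(a_2+Z_N)^2 .
\]
If $\eta$ is small, induction gives $Z_N\le1/(2C_1)$ for all $N$. Since $w_\bk\ge c_0^n$, the bound on the symbols follows.

Consequently $\partial_{m_l}V_i^n$ is an $(n-1)$-linear map from $X^2$ to $Y$ of norm at most $nC^n$. It is jointly continuous in $(s,z)$ by dominated convergence. On a small ball, the series and its derivatives in $z$ converge uniformly. Summing the equations of all degrees gives \eqref{eq:B} integrated in $s$. Its right-hand side is continuous, so $V$ is $C^1$.
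\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}(i)]
Let $q>0$ bound all the operator norms $|Q_i(k)|$. The upper right derivative of $y=\max_i|S_i(s,k)|$ is at most $q+|k|^2(3y^2-2\nu y)$. If $|k|^2>3q/\nu^2$, it follows that $y\le q/(\nu|k|^2)$ for all $s$. So only finitely many $T_k$ are finite, and $T^*=\min_k T_k>0$. By Lemma \ref{lem:jets}, the condition $T<T^*$ is necessary.

If $T<T^*$, then $|k|^2|S_i(s,k)|$ is bounded on $[0,T]\times\ZZ_*$. By \eqref{eq:L}, the norm of $\mathcal U_\bk(s,s')$ for $\nn\cdot$ is at most $\exp\big((Cn-\nu\sum_p|k_p|^2)(s-s')\big)$. Proposition \ref{prop:series} applies with $w_k(s)=e^{-Cs}$.

Finally, consider any analytic solution. Its terms of degree at most two are given by Lemma \ref{lem:jets}. Suppose that its terms of degree less than $n$ agree with ours. At each $\bk\in\ZZ_*^n$, the difference of the symbols of degree $n$ solves a homogeneous linear differential equation with zero initial value. It therefore vanishes.
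\end{proof}

\section{Aversion in Crowd Motion}\label{sec:crowd}

\subsection{Riccati equations}

For the costs \eqref{eq:crowd} with $\phi_k\ge0$, the solution of \eqref{eq:R} is
\[
S_1=\begin{pmatrix}A-\nu&b\\ b&-\gamma\end{pmatrix},\qquad S_2=\begin{pmatrix}-\gamma&b\\ b&A-\nu\end{pmatrix},
\]
where, with a prime denoting the derivative in $\tau=|k|^2s$,
\begin{equation}\label{eq:ode}
A'=\Lambda^2-A^2-2b^2,\qquad b'=\ell-2Ab+b\gamma,\qquad\gamma'=b^2-2A\gamma .
\end{equation}
Here $\Lambda^2=\nu^2+2\phi_k/|k|^2$ and $\ell=\lambda\phi_k/|k|^2$. The initial value is $(\nu,0,0)$, and $0\le\nu\le\Lambda$.

An equilibrium of \eqref{eq:ode} with $A>0$ satisfies
\[
\frac{\ell}{\Lambda^2}=\chi\Big(\frac bA\Big),\qquad\text{where}\quad\chi(y)=\frac{y(4-y^2)}{2+4y^2}.
\]
The derivative of $\chi$ has the sign of $4-11y^2-2y^4$, whose positive root is the number $\theta$ of \eqref{eq:const}. From $2\theta^4+11\theta^2=4$ and $g=\theta/2$ one gets
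\begin{equation}\label{eq:id}
\max_{y>0}\chi=\chi(\theta)=\mu_*=2g(1+g^2),\qquad\theta^2(g^{-1}-g)=\mu_*(1+2\theta^2).
\end{equation}

\begin{lemma}\label{lem:ric}
Let $\Lambda>0$. The solution of \eqref{eq:ode} is global if and only if $\ell\le\mu_*\Lambda^2$. In that case it converges as $\tau\to\infty$, and
\begin{equation}\label{eq:bounds}
0\le b\le\bar b,\qquad0\le\gamma\le g\bar b,\qquad b+g\gamma\le\mu_*A,\qquad A\ge\bar A\tanh(\bar A\tau),
\end{equation}
where $\bar A=\Lambda/\sqrt{1+2\theta^2}$ and $\bar b=\sqrt{\ell/(g^{-1}-g)}\le\theta\bar A$.
\end{lemma}

\begin{proof}
\emph{Step 1: an invariant polyhedron.} Let $\ell\le\mu_*\Lambda^2$. The inequality $\bar b\le\theta\bar A$ follows from \eqref{eq:id}. The first three conditions in \eqref{eq:bounds} define a closed convex polyhedron containing the initial value. By Nagumo's criterion, it is invariant if the field points weakly inward on each face. This is clear on $b=0$ and on $\gamma=0$.

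On the face $b+g\gamma=\mu_*A$, we eliminate $\gamma$ and use \eqref{eq:id}:
\begin{align*}
(\mu_*A-b-g\gamma)'&=\mu_*\Lambda^2-\ell+\mu_*A^2-\frac{\mu_*}{g}Ab+(g^{-1}-g-2\mu_*)b^2\\
&=\mu_*\Lambda^2-\ell+\mu_*(A-b/\theta)^2\ge0 .
\end{align*}
On the face $\gamma=g\bar b$ we have $\gamma\ge gb$. Hence $2A\gamma\ge2(b+g\gamma)\gamma/\mu_*\ge b^2$, and $\gamma'\le0$. On the face $b=\bar b$ we have $\gamma\le gb$. Since $2g\le\mu_*$,
\[
2A-\gamma\ge\frac{2b}{\mu_*}-\Big(1-\frac{2g}{\mu_*}\Big)\gamma\ge(g^{-1}-g)b,
\]
and $b'\le0$. The polyhedron is thus invariant. As $A\le\Lambda$, the solution is global. Moreover $A'\ge\Lambda^2-2\theta^2\bar A^2-A^2=\bar A^2-A^2$, which gives the last bound.

\emph{Step 2: convergence.} Denote upper and lower limits by the subscripts $\pm$. A bounded $C^1$ function approaches each of these limits along a sequence on which its derivative tends to zero. Therefore
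\[
A_-^2\ge\Lambda^2-2b_+^2,\qquad\gamma_+\le\frac{b_+^2}{2A_-},\qquad b_+(2A_--\gamma_+)\le\ell,
\]
and the reverse inequalities hold with the subscripts exchanged. Thus $\Psi(b_+)\le\ell\le\Psi(b_-)$, where $\Psi(b)=\Lambda^2\chi\big(b/\sqrt{\Lambda^2-2b^2}\big)$. This function is strictly increasing on $[0,\theta\bar A]$. So $b$ converges, and then so do $A$ and $\gamma$.

\emph{Step 3: blow-up.} Let $\ell>\mu_*\Lambda^2$, and suppose that the solution is global. On the invariant set $\{b,\gamma\ge0\}$, the system is cooperative in the variables $(-A,b,\gamma)$. Such a system preserves the componentwise order, and a solution with nonnegative initial velocity is nondecreasing \cite[Chapter 3]{Smith}. Consider the solution starting from $A=\Lambda$, $b=\gamma=0$. It is nondecreasing in these variables and lies below ours, so it is global too.

Along this solution $A\ge-\Lambda$, since otherwise $A'\le\Lambda^2-A^2$ forces blow-up. Next, $b$ is bounded, since otherwise $A'\to-\infty$. Then $\gamma$ is bounded, since otherwise $b'\to\infty$. The solution therefore converges to an equilibrium with $b>0$ and $\gamma\ge0$. The relation $2A\gamma=b^2$ gives $A>0$. Hence $\ell/\Lambda^2=\chi(b/A)\le\mu_*$, a contradiction.
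\end{proof}

Lemma \ref{lem:ric} proves Theorem \ref{th:gen}(ii).

\subsection{Reduction to degree two}

In this subsection we use the coordinates $(x,y)=(z_{1,k},-z_{2,k})$ in each slot. This change of signs preserves $\nn\cdot$. By \eqref{eq:L}, the contribution of a slot with frequency $k$ to $(\mathcal LP)_1$ is
\[
|k|^2\big\{-A(x\partial_x+y\partial_y)P_1+b(y\partial_x+x\partial_y)P_1+(bx+\gamma y)\partial_yP_2\big\}.
\]
For $(\mathcal LP)_2$, exchange the players and exchange $x$ with $y$. In the basis $(1x,1y,2x,2y)$, the matrix of this contribution is $|k|^2(-AI+M(b,\gamma))$, where
\begin{equation}\label{eq:M}
M(b,\gamma)=\begin{pmatrix}0&b&0&b\\ b&0&0&\gamma\\ \gamma&0&0&b\\ b&0&b&0\end{pmatrix}.
\end{equation}
Let $M=M(1,g)$, and let $M_p$ be $M$ acting on the index of the player and on slot $p$.

\begin{lemma}\label{lem:M}
For every $\bk\in\Gamma_n$, the operator $\sum_p|k_p|M_p$ is self-adjoint for $|\cdot|_G$, and its largest eigenvalue is at most $\theta^{-1}\sum_p|k_p|$.
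\end{lemma}

\begin{proof}
Each $M_p$ is self-adjoint, because
\[
(I\otimes G)M=\begin{pmatrix}-g&1&0&1-g^2\\ 1&-g&0&0\\ 0&0&-g&1\\ 1-g^2&0&1&-g\end{pmatrix}
\]
is symmetric. With two slots, consider
\[
P_1=2\theta\,x_1x_2+(x_1y_2+y_1x_2)+(\theta+\theta^3)\,y_1y_2,
\]
and let $P_2$ be obtained by exchanging $x$ and $y$. The first component of $(M_1+M_2)P$ is
\[
4\,x_1x_2+\big(\tfrac{11}2\theta+\theta^3\big)(x_1y_2+y_1x_2)+(2+2\theta^2)\,y_1y_2=\frac2\theta P_1,
\]
and the second is $\frac2\theta P_2$ by symmetry. If a nonnegative matrix has a strictly positive eigenvector, the corresponding eigenvalue is its spectral radius. Hence $M_p+M_q\le2/\theta$ for $p\ne q$, whatever the number of slots.

Now cut a circle of length $\sigma=\sum_p|k_p|$ into arcs of lengths $|k_p|$. Let $\pi_{pq}$ be the length of the set of points of arc $p$ whose antipode lies in arc $q$. Then $\pi_{pq}=\pi_{qp}$ and $\sum_q\pi_{pq}=|k_p|$. Since $\sum_p k_p=0$, no arc is longer than $\sigma/2$, so $\pi_{pp}=0$. We conclude that
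\[
\sum_p|k_p|M_p=\sum_{p<q}\pi_{pq}(M_p+M_q)\le\frac2\theta\cdot\frac\sigma2 .\qedhere
\]
\end{proof}

\begin{remark}
Bounding a sum of operators through small clusters is a classical device for spin systems \cite{And}. Single slots would not suffice here, since the largest eigenvalue of $M$ is $\frac12+\sqrt{\frac54+g}>1/\theta$.
\end{remark}

\subsection{Proof of Theorem \ref{th:main}}

(i) For the local model with $\lambda<\lambda_c$, set
\[
\omega_k=|k|^2\bar A=|k|\sqrt{\frac{2+\nu^2|k|^2}{1+2\theta^2}},\qquad\beta=\sqrt{\frac\lambda{g^{-1}-g}},\qquad w_k(s)=\frac{1+e^{-2\omega_ks}}2 .
\]
By \eqref{eq:id},
\begin{equation}\label{eq:om}
|k|^2\bar b=\beta|k|\le\theta\sqrt{\lambda/\lambda_c}\;\omega_k,\qquad\omega_k\ge\tfrac12(|k|+\nu|k|^2).
\end{equation}
The last bound in \eqref{eq:bounds} gives, for $s'\le s$,
\begin{equation}\label{eq:cosh}
\exp\Big(-\int_{s'}^s|k|^2A\Big)\le\frac{\cosh\omega_ks'}{\cosh\omega_ks}=e^{-\omega_k(s-s')}\frac{w_k(s')}{w_k(s)}\le2e^{-\omega_k(s-s')}.
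\end{equation}
We have $b,\gamma\le\beta/|k|$. By \eqref{eq:ode}, each of $A-\nu$, $b$, $\gamma$ therefore solves an equation $\partial_sf=-|k|^2\alpha f+O(1+\lambda)$ with $\alpha\ge A$ and $f(0)=0$. By \eqref{eq:cosh} these three functions are $O((1+\lambda)/\omega_k)$, which proves \eqref{eq:D1}.

By \eqref{eq:bounds}, $0\le|k|^2M(b,\gamma)\le\beta|k|M$ entry by entry. Expanding the propagator in iterated integrals, we obtain, entry by entry,
\[
0\le\mathcal U_\bk(s,s')\le\frac{w_\bk(s')}{w_\bk(s)}\exp\Big((s-s')\sum_p\big(\beta|k_p|M_p-\omega_{k_p}\big)\Big).
\]
Apply this to a majorant of $a$. By Lemma \ref{lem:M} and \eqref{eq:om}, the exponential has norm at most $\exp\big(-\frac12(1-\sqrt{\lambda/\lambda_c})\,\Omega(\bk)(s-s')\big)$ for $|\cdot|_G$. This proves \eqref{eq:D2}. Proposition \ref{prop:series} applies on $[0,\infty)$, with the stated dependence of the constants. Uniqueness is proved as in Theorem \ref{th:gen}.

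(ii) At a fixed $\bk$, the source in \eqref{eq:hier} involves finitely many symbols of lower degree. The matrices $S_i(s,k)$ converge by Lemma \ref{lem:ric}. Hence $\mathcal U_\bk(s,s-\tau)$ converges as $s\to\infty$, and by \eqref{eq:D2} it decays exponentially in $\tau$, uniformly in $s$. Duhamel's formula and induction on $n$ show that every symbol converges. The bounds of Proposition \ref{prop:series} and dominated convergence give the convergence of $V_i-(1+\lambda)s$ and of $U_{il}$.

The right-hand side of \eqref{eq:B} then converges. Its limit must be $1+\lambda$, since $V_i-(1+\lambda)s$ is bounded. Finally, each symbol is continuous in $\nu$, and the bounds are uniform as long as $\lambda_c-\lambda$ is bounded below. Dominated convergence gives the continuity of $V_i$, and of $DU_{ii}$ in the norm of $X$.

(iii) If $\nu>0$, this is contained in Theorem \ref{th:gen}. If $\nu=0$, then $|k|(A,b,\gamma)$, as a function of $|k|s$, does not depend on $k$. By Lemma \ref{lem:ric}, $T_k=C/|k|$ with $C<\infty$. We conclude by Lemma \ref{lem:jets}. \qed

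\section{The Nash Equilibrium}\label{sec:nash}

\subsection{Plays which stay in the ball}

\begin{proposition}\label{prop:verif}
Let $V$ be a classical solution on $[0,T]\times B_r$. For every play with $m\in C([t_0,T];B_r)$ in which coalition $j$ uses $\hat v_j$,
\[
J_i=V_i(T-t_0,\rho)+\frac12\int_{t_0}^T\!\!\int|v_i-\hat v_i(t,x,m_t)|^2m_i\,dx\,dt .
\]
\end{proposition}

\begin{proof}
Elements of $Y$ are admissible test functions in \eqref{eq:FP}. Write the increments of $V_i(T-t,m_t)$ over a partition as integrals along segments, and let the mesh tend to zero. The continuity of $\partial_sV_i$ and of $U_{il}$ gives the chain rule
\[
\frac d{dt}V_i(T-t,m_t)=-\partial_sV_i+\sum_l\int(\nu\Delta U_{il}+DU_{il}\cdot v_l)\,m_l\,dx .
\]
By \eqref{eq:B}, this equals $\frac12\int(|v_i+DU_{ii}|^2-|v_i|^2)m_i\,dx-F_i(m_t)$. Integrate in $t$.
\end{proof}

\subsection{The equilibrium flow}

We now prove Theorem \ref{th:nash}. The constants $C$ do not depend on $T,\ve,R$, and $\ve$ is small. The functions $A,b$ of the mode $k$ are evaluated at $s=T-t$. We write $f\prec\alpha R$ if $|f_k(t)|\le\alpha R_k$ for all $k,t$. For pairs, this applies to each component.

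We begin with the last assertion. If $\rho\in B_{\ve^2/4}$, choose a positive even sequence $R^0$ with $\sum_k R^0_k\le\ve/4$ and $\ve R_k^0\ge|\rho_{i,k}|$ for $k\ne0$. The iterates of $R\mapsto R^0+\ve^{-1}R*R$, starting from $0$, increase and have sum at most $\ve/2$. Their limit is a suitable $\ve$-envelope.

Let $W_i(t,z)=-m_iDU_{ii}(T-t,m)$ be the flux of coalition $i$, and let $N_i$ be its part of degree at least two in $z$. By Proposition \ref{prop:series}, the $k$-th Fourier coefficient of the term of degree $n$ of $W_i$ is a sum over $k_1+\dots+k_n=k$ with coefficients bounded by $C^n$. Also $R^{*n}\le\ve^{n-1}R$. Hence, if $z\prec R$ and $z+h\prec R$, we have at each time
\begin{align}
|(N_i(z+h)-N_i(z))_k|+|(N_i'(z)h)_k|&\le C\,(R*|h|)_k,\label{eq:N1}\\
|(N_i(z+h)-N_i(z)-N_i'(z)h)_k|&\le C\textstyle\sum_\xi|h_\xi|^2.\label{eq:N2}
\end{align}
Here $|h|$ is the sequence $(|h_k|)$ and the prime is the derivative in $z$. The bound on $N_i'(z)h$ holds for every bounded sequence $h$. When coalition $i$ uses $\hat v_i$, equation \eqref{eq:FP} reads
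\begin{equation}\label{eq:flow}
\dot z_{i,k}=-|k|^2(Az_{i,k}+bz_{j,k})-\mathrm ik\cdot N_i(t,z)_k .
\end{equation}

Since $b\le\mu_*A$, \eqref{eq:om} and \eqref{eq:cosh} bound the propagator of the linear part of this system, in the maximum norm, by $2e^{-2c|k|(t-t')}$ with $c=(1-\mu_*)/4$. By \eqref{eq:N1}, the Duhamel map has Lipschitz constant $C\ve$ on $\{z\prec R\}$ for the norm $\sup_{i,k,t}e^{c(t-t_0)}|z_{i,k}(t)|/R_k$. So \eqref{eq:flow} has exactly one solution $\hat z\prec R$ starting from $\rho-\one$, and
\begin{equation}\label{eq:zhat}
|\hat z_{i,k}(t)|\le3\ve R_ke^{-c(t-t_0)} .
\end{equation}

In any play where coalition $i$ uses $\tilde v_i$, we have $z_i\prec R$. Indeed, suppose that the inequalities $|z_{i,k}|\le R_k$ fail at some time, and consider the last earlier time at which they all hold. After that time $m_i$ evolves with zero control, so no $|z_{i,k}|$ increases. This is a contradiction.

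Hence $\hat m=\one+\hat z$ is the only play generated by $(\tilde v_1,\tilde v_2)$. Its decay follows from \eqref{eq:zhat}. By Proposition \ref{prop:verif}, its costs are $\hat J_i=V_i(T-t_0,\rho)$.

\subsection{Problem of player 1}

Consider any play in which coalition $2$ uses $\tilde v_2$. We must show that $J_1\ge\hat J_1$, the other case being symmetric. Let $\|\cdot\|_2$ and $(\cdot,\cdot)_2$ be the norm and the product of $L^2((t_0,T)\times\TT^d)$. Set
\[
\delta=z_1-\hat z_1=\zeta+e,\qquad\zeta=\Pi z_1-\hat z_1,\qquad e=z_1-\Pi z_1,\qquad y=z_2-\hat z_2,
\]
and $\mathcal E=\sum_kR_k\int_{t_0}^T|e_k|\,dt$. Then $\zeta,y\prec(1+3\ve)R$. By the definition of $\Pi$, $(e,\Pi z_1)_2=\mathcal E$. Therefore
\begin{equation}\label{eq:E}
(e,\zeta)_2\ge(1-3\ve)\mathcal E,\qquad|(e,f)_2|\le\alpha\mathcal E\quad\text{if }f\prec\alpha R .
\end{equation}

\paragraph{Step 1: the response of player 2.} The function $z_2$ solves \eqref{eq:flow} with $z_1$ replaced by $\Pi z_1$. Let
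\[
\mathcal G_kf(t)=\int_{t_0}^t\exp\Big(-\int_{t'}^t|k|^2A\Big)f(t')\,dt' .
\]
By \eqref{eq:cosh}, $|k|\mathcal G_k$ is bounded on $L^2$ and on $L^\infty$, uniformly in $k$ and $T$. The operator $f\mapsto\mathcal G_k(|k|^2bf)$ has norm at most $\mu_*$ on $L^\infty$, because $b\le\mu_*A$. On $L^1$, by \eqref{eq:om} and \eqref{eq:cosh}, its norm is at most
\[
\theta\omega_k\sup_s\int_0^s\frac{\cosh\omega_ks'}{\cosh\omega_ks}\,ds'\le\theta\le\mu_* .
\]
By interpolation its norm on $L^2$ is at most $\mu_*$. Subtracting the equations of $z_2$ and $\hat z_2$, and using \eqref{eq:N1} and Young's inequality, we get
\begin{equation}\label{eq:y}
\|y\|_2\le(\mu_*+C\ve)\|\zeta\|_2 .
\end{equation}
The $L^\infty$ bounds also show that, for \emph{any} curve $m_1$, the Duhamel map for $z_2$ is a contraction from $\{z_2\prec R\}$ into $\{z_2\prec(\mu_*+C\ve)R\}$. So the response always exists, and \eqref{eq:ext} excludes no deviation.

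\paragraph{Step 2: the adjoint equations.} Let $u_1=U_{11}(T-t,\hat m_t)$ and $u_{-1}=U_{12}(T-t,\hat m_t)$. By Proposition \ref{prop:series} and \eqref{eq:zhat},
\begin{equation}\label{eq:u}
(|k|+\nu|k|^2)\,|(u_{\pm1})_k|\le C\ve R_k .
\end{equation}
Differentiate \eqref{eq:B} along a pair $h$ of trigonometric polynomials. Then apply the chain rule of Proposition \ref{prop:verif} to $\sum_l\langle U_{1l},h_l\rangle$ along $\hat m$. This gives the adjoint equations of \cite[Section 3.3]{BHL}, in the form
\begin{align*}
-\frac d{dt}\big(\langle u_1,h_1\rangle+\langle u_{-1},h_2\rangle\big)={}&\langle\nu\Delta u_1-\tfrac12|Du_1|^2,h_1\rangle+\langle\nu\Delta u_{-1},h_2\rangle\\
&+\langle Du_{-1},W_2'(\hat z)h\rangle+F_1'(\hat m)h .
\end{align*}
The function $\langle u_1,\delta\rangle+\langle u_{-1},y\rangle$ vanishes at $t_0$ and at $T$. We compute its derivative mode by mode, from these equations and \eqref{eq:FP}. The sums converge absolutely, by \eqref{eq:u} and because $m_1v_1$ is integrable. Adding the integral of this derivative to $J_1-\hat J_1$ gives
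\begin{equation}\label{eq:gap}
J_1-\hat J_1=\frac12\iint|v_1+Du_1|^2m_1+\|\delta\|_2^2+\lambda(\delta,y)_2+\mathcal R,
\end{equation}
where
\[
\mathcal R=\big(Du_{-1},\,N_2(\hat z+(\zeta,y))-N_2(\hat z)-N_2'(\hat z)(\zeta,y)\big)_2-\big(Du_{-1},\,W_2'(\hat z)(e,0)\big)_2 .
\]
The first term is bounded by \eqref{eq:N2}, \eqref{eq:y} and \eqref{eq:u}. By \eqref{eq:N1} and \eqref{eq:u}, the second has the form $(e,f)_2$ with $f\prec C\ve R$. Thus $|\mathcal R|\le C\ve(\|\zeta\|_2^2+\mathcal E)$.

\paragraph{Step 3: the cost of the control.} Let $\psi$ solve $-\partial_t\psi-\nu\Delta\psi=\nu^2\zeta$ with $\psi(T)=0$. Then $\|D\psi\|_2\le\nu\|\zeta\|_2$ and $D\psi,\Delta\psi\prec2\nu R$. We have
\[
\partial_t\delta-\nu\Delta\delta+\diver\big(m_1(v_1+Du_1)-\delta\,Du_1\big)=0 .
\]
Testing with $\psi$ gives $\iint D\psi\cdot(v_1+Du_1)m_1=\nu^2(\zeta,\delta)_2+(D\psi\cdot Du_1,\delta)_2$. We now use $\frac12|a|^2\ge a\cdot D\psi-\frac12|D\psi|^2$ and $m_1=1+\hat z_1+\delta$:
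\[
\frac12\iint|v_1+Du_1|^2m_1\ge\nu^2(\zeta,\delta)_2-\frac{1+C\ve}2\|D\psi\|_2^2+(f,\delta)_2,
\]
where $f=D\psi\cdot(Du_1-\frac12D\psi)$. This function satisfies $f\prec C\ve R$ and $\|f\|_2\le C\ve\|\zeta\|_2$. By \eqref{eq:E},
\[
\frac12\iint|v_1+Du_1|^2m_1\ge\Big(\frac{\nu^2}2-C\ve\Big)\|\zeta\|_2^2+(\nu^2-C\ve)\mathcal E .
\]

\paragraph{Step 4: conclusion.} By \eqref{eq:E} and \eqref{eq:y},
\[
\|\delta\|_2^2\ge\|\zeta\|_2^2+2(1-3\ve)\mathcal E,\qquad(\delta,y)_2\ge-(\mu_*+C\ve)\|\zeta\|_2^2-(1+3\ve)\mathcal E .
\]
Inserting these bounds in \eqref{eq:gap}, we find
\[
J_1-\hat J_1\ge\Big(1+\frac{\nu^2}2-\lambda\mu_*-C\ve\Big)\|\zeta\|_2^2+\big(2+\nu^2-\lambda-C\ve\big)\mathcal E .
\]
Since $\lambda<\mu_*(2+\nu^2)$ and $2\mu_*^2<1$, both coefficients are positive for small $\ve$. Theorem \ref{th:nash} is proved. \qed

\section{Comparison with the Other Problems}\label{sec:comp}

For the local model, each of the other systems listed in \cite[Section 5.2]{BHL} is the optimality system of a single control problem, with running cost $\int\frac\alpha2(m_1^2+m_2^2)+\alpha'\lambda m_1m_2$. In the direction $m_1-m_2$, its Riccati equation is $A'=\nu^2+(\alpha-\alpha'\lambda)/|k|^2-A^2$ with $A(0)=\nu$. This equation has a global solution for all $k$ exactly when $\alpha'\lambda\le\alpha+\nu^2$. The thresholds of the Riccati equations are therefore the following.
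\begin{center}
\begin{tabular}{lcc}
Problem&$(\alpha,\alpha')$&Threshold\\ \hline
Common mean field type control&$(2,2)$&$1+\nu^2/2$\\
Mean field games&$(1,1)$&$1+\nu^2$\\
NMFC with feedbacks $v_i(t,x)$&$(2,1)$&$2+\nu^2$\\
NMFC with feedbacks $v_i(t,x,m)$&&$\mu_*(2+\nu^2)$
\end{tabular}
\end{center}
Observing the opponent thus lowers the threshold by the factor $\mu_*$. By Lemma \ref{lem:ric}, this factor is the same for every dimension, every noise level and every nonconstant kernel with $\phi_k\ge0$.

\begin{remark}
Conditions \eqref{eq:D1} and \eqref{eq:D2} involve only the quadratic part of the costs. Hence Theorem \ref{th:main} remains true, with the same $\lambda_c$ and with $r$ depending also on $K$, if one adds to each $F_i$ any series as in (A) starting at degree three.
\end{remark}

\begin{remark}
We have not treated the case $\nu=0$, $\lambda=\lambda_c$, nor system \eqref{eq:B} far from the uniform state, nor the game with finitely many agents. Above the threshold, our results exclude classical solutions of \eqref{eq:B}. They do not exclude equilibria with less regular values.
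\end{remark}

\end{document}
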